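\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ee}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Approximation Threshold for Maximizing Agreements\\ in Hypergraph Correlation Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of maximizing agreements in correlation clustering on hypergraphs with arbitrary weights and hyperedges of size at most~$k$. Gleich, Veldt and Wirth observed that a $1/2$-approximation is trivial, and asked which of the stronger results for graphs carry over.

We show that, under the Unique Games Conjecture, the approximation threshold is exactly $k/(2k-2)$ for every sufficiently large~$k$. The hardness result holds for all $k\ge3$, so the known ratios for graphs are already out of reach for triples. The algorithm is unconditional, runs in polynomial time even when $k$ is part of the input, and achieves $1/2+\Omega(1/k)$ for all~$k$. It rounds a semidefinite program with a Poisson process of affine hyperplanes. The exact ratio comes from a new extremal inequality: for large~$k$, among all trees with a given total length and at most $k$ leaves, the star with $k$ equal edges minimizes the expected maximum of Brownian motion over the leaves.
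\end{abstract}

\section{Introduction}
In correlation clustering~\cite{bbc}, we are given weighted recommendations that certain pairs of nodes be kept together or apart, and we look for the partition that follows them best. The hypergraph version, also known as motif or higher-order correlation clustering~\cite{kim,ldpm}, allows recommendations about larger sets. A positive hyperedge asks to lie inside one cluster, and a negative hyperedge asks not to.

For graphs, semidefinite programming finds a clustering whose \emph{agreement}, the weight of the recommendations it follows, is more than $0.766$ times the optimum~\cite{cgw,swamy}. For hypergraphs, Gleich, Veldt and Wirth~\cite[Section~5]{gvw} noted that the better of two trivial clusterings, one cluster or all singletons, is a $1/2$-approximation. They left open how much of the graph theory generalizes. We know of no later improvement on $1/2$ for general hyperedge size~$k$, and of no hardness result that uses $k>2$. In this paper we determine the answer exactly for large $k$, and up to a constant factor in the gain over $1/2$ for all~$k$.

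\paragraph{Our results}
\begin{enumerate}
\item For every $k\ge k_0$, where $k_0$ is an absolute constant, we give a randomized polynomial-time algorithm with ratio arbitrarily close to
\[ \frac{k}{2k-2}=\frac12+\frac1{2k-2}. \]
For every $k$, the same algorithm has an explicit ratio $1/2+\Omega(1/k)$ (Theorem~\ref{thm:alg}).
\item The analysis rests on a sharp lower bound for Gaussian processes indexed by trees (Theorem~\ref{thm:tree}).
\item For every $k\ge3$, assuming the Unique Games Conjecture, it is NP-hard to exceed $k/(2k-2)$ by any constant, even on $k$-uniform hypergraphs (Theorem~\ref{thm:hard}).
\end{enumerate}

A small example explains the number. Consider two random ways to cluster $k$ nodes. The first removes one random node from the rest, and so always satisfies a negative hyperedge. The second keeps all nodes together with probability $1-2/k$, and otherwise makes them all singletons. In both, each pair is separated with probability $2/k$. A relaxation that sees only pairs therefore credits a positive and a negative hyperedge on these nodes with total agreement $2-2/k$, whereas every clustering earns~$1$. Most of our work goes into showing that, for large $k$, nothing worse can happen.

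\section{Background and Previous Results}
An instance consists of a set $V$ of $n$ nodes and a list $E$ of hyperedges $\ee\subseteq V$ with $2\le|\ee|\le k$. Each has weights $w^+_\ee,w^-_\ee\ge0$. A clustering is a partition of $V$ into any number of parts. It leaves $\ee$ \emph{intact} if $\ee$ lies in one part, and \emph{splits} $\ee$ otherwise. The problem $k$-\textsc{MaxAgree} is to maximize
\[ \sum_{\ee\text{ intact}}w^+_\ee+\sum_{\ee\text{ split}}w^-_\ee . \]
Hyperedges may have different sizes, so this covers the mixed-motif objective of~\cite{ldpm}.

\subsection{Graphs and Hypergraphs}
For $k=2$, Bansal et al.~\cite{bbc} gave an approximation scheme on complete unweighted graphs. With general weights, Charikar et al.~\cite{cgw} obtained the ratio $0.7664$ and Swamy~\cite{swamy} obtained $0.7666$, by extending the hyperplane rounding of Goemans and Williamson~\cite{gw}. See Garc\'ia-Soriano and Miyauchi~\cite{gsm} for recent progress on this type of rounding and its limits.

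Work on hypergraphs has concentrated on minimizing disagreements. When every $k$-tuple satisfies $w^+_\ee+w^-_\ee=1$, there are approximation factors depending only on~$k$~\cite{ldpm,gvw,lpm}. For general weights, Fukunaga~\cite{fukunaga} gave an $O(k\log n)$-approximation. For fixed $k$, Raghavendra's theorem~\cite{raghavendra} implies that a generic semidefinite algorithm is optimal for maximizing agreements under the Unique Games Conjecture. It does not say what ratio that algorithm achieves, or even whether it exceeds $1/2$.

\paragraph{Techniques we borrow}
Poisson hyperplane processes, and their connection with mean width, are classical in stochastic geometry~\cite{sw}. Gaussian projections with random offsets are also used in hashing~\cite{diim}. We reduce families of cuts to trees by standard uncrossing~\cite{schrijver}. Our reduction follows the template of Khot et al.~\cite{kkmo}, with the moment-matching analysis of~\cite{moo,mossel,raghavendra}. The only part of it specific to this paper is the choice of test distributions.

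\subsection{Gaussian Inequalities}
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $M_j$ be the expected maximum of $j$ independent standard normals. Then $M_2^2=1/\pi$, $M_3^2=9/(4\pi)$, $M_j^2\le2\ln j$, and $M_j^2\sim2\ln j$. We use three classical facts.

\begin{description}
\item[(G1) Sudakov--Fernique {\cite[Theorem~2.2.3]{at}}.] If $X,Y$ are centered Gaussian vectors with $\Ex(X_u-X_v)^2\le\Ex(Y_u-Y_v)^2$ for all $u,v$, then $\Ex\max_uX_u\le\Ex\max_uY_u$.
\item[(G2) Gaussian isoperimetry~\cite{borell}.] Let $\Delta$ be an $L$-Lipschitz function of a standard Gaussian vector. Suppose $\Delta$ has a continuous density and $P=\Pr[\Delta>0]\le1/2$. Then its density at $0$ is at least $\varphi(\Phi^{-1}(P))/L\ge\sqrt{2/\pi}\,P/L$.
\item[(G3) Normal comparison {\cite[Theorem~4.2.1]{llr}}.] Let $(Z_u)$ be jointly Gaussian standard normals with correlations $0\le\rho_{uv}<1$. For all real $(t_u)$,
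\[ \Pr[Z_u\le t_u\text{ for all }u]-\prod_u\Phi(t_u)\le\frac1{2\pi}\sum_{u<v}\frac{\rho_{uv}}{\sqrt{1-\rho_{uv}^2}}\exp\Big(-\frac{t_u^2+t_v^2}{2(1+\rho_{uv})}\Big). \]
\end{description}

\section{An Algorithm for Maximizing Agreements}
\begin{theorem}\label{thm:alg}
For $k\ge2$ and $\varepsilon>0$, there is a randomized algorithm for $k$-\textsc{MaxAgree} whose expected agreement is at least $K/(2K-2)-\varepsilon$ times the optimum, where we may take
\begin{enumerate}
\item[(a)] $K=k$, if $k$ is at least an absolute constant $k_0$;
\item[(b)] $K=\max\{7,\;2M_k^2\sum_{j=2}^kM_j^{-2}\}=(2+o(1))k$, for every $k$.
\end{enumerate}
Its expected running time is polynomial in the input size, $k$ and $1/\varepsilon$.
\end{theorem}

Under our rounding, the probability of splitting a hyperedge depends on a single number, the Gaussian width of its vectors. The proof consists of bounding this width from both sides.

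\subsection{The Relaxation}
Fix a base node $o=o(\ee)$ in each hyperedge. The relaxation has a unit vector $x_u\in\mathbb R^n$ for each node, and we write $d(u,v)=1-\langle x_u,x_v\rangle$. For each hyperedge it also has variables $\xi_\ee$, $\eta_\ee$ and $z^{\ee,v}_u$ for $u,v\in\ee$, all in $[0,1]$:
\begin{equation}\label{eq:sdp}
\begin{array}{lll}
\text{maximize}&\sum_{\ee\in E}w^+_\ee(1-\xi_\ee)+w^-_\ee\,\eta_\ee\\[3pt]
\text{subject to}&\sum_{v\in\ee}\big|z^{\ee,v}_u-z^{\ee,v}_{u'}\big|\le d(u,u')\le\xi_\ee&\text{for all $\ee$ and $u,u'\in\ee$}\\[3pt]
&\eta_\ee\le\sum_{v\in\ee}\big(z^{\ee,v}_v-z^{\ee,v}_o\big)&\text{for all $\ee$.}
\end{array}
\end{equation}
This is a semidefinite program of polynomial size. To see that it is a relaxation, take a clustering and give each cluster its own standard basis vector. For an intact hyperedge, set all its variables to~$0$. For a split hyperedge, set $\xi_\ee=\eta_\ee=1$ and pick one $v\in\ee$ outside the cluster of~$o$. Let $z^{\ee,v}$ be the indicator of the cluster of~$v$, and set the other $z$ variables of $\ee$ to~$0$.

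For a set $A$, let $\delta_A(u,v)$ be $1$ if $A$ contains exactly one of $u,v$, and $0$ otherwise. We say that $d$ \emph{packs cuts of weight $\eta$} on a finite set $S$ if there are weights $y_A\ge0$ on the nonempty proper subsets of $S$ with
\[ \sum_Ay_A=\eta\qquad\text{and}\qquad\sum_Ay_A\,\delta_A(u,v)\le d(u,v)\quad\text{for all }u,v\in S. \]
In every feasible solution of~\eqref{eq:sdp}, $d$ packs cuts of weight $\eta_\ee$ on $\ee$. Indeed, for each $v$ take the sets $\{u:z^{\ee,v}_u>t\}$ for $z^{\ee,v}_o\le t<z^{\ee,v}_v$, weighted by Lebesgue measure in~$t$. Each contains $v$ but not~$o$. The first constraint says that these sets form a packing, and the second that its weight is at least $\eta_\ee$. Scaling down gives weight exactly $\eta_\ee$.

Let $g$ be a standard Gaussian vector and put $X_u(g)=\langle g,x_u\rangle/\sqrt2$, so that $\Ex(X_u-X_v)^2=d(u,v)$. The \emph{width} of a hyperedge is
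\[ W(\ee)=\Ex\max_{u\in\ee}X_u. \]

Call a number $K\ge7$ \emph{admissible} for $k$ if the following holds. Whenever $(X_u)_{u\in S}$ is a centered Gaussian vector with $|S|\le k$, and $d(u,v)=\Ex(X_u-X_v)^2$ packs cuts of weight $\eta$ on $S$, we have
\[ \Ex\max_{u\in S}X_u\ge M_k\sqrt{\eta/K}. \]

\subsection{Rounding with Poisson Hyperplanes}
Given an admissible $K$, define $\alpha$, $b>0$ and $p$ by
\begin{equation}\label{eq:param}
\alpha=\frac K{2K-2},\qquad\frac{e^b-1}b=\frac K4,\qquad p=\frac\alpha{1-e^{-b}}.
\end{equation}
Since $K/4>e-1$, we have $b>1$. Since also $\alpha\le7/12<1-1/e$, we have $p<1$.

\begin{algorithm}[h]
\caption{Poisson hyperplane rounding}\label{alg:round}
\begin{algorithmic}[1]
\State Solve~\eqref{eq:sdp}, and set $c=b\sqrt K/(2M_k)$.
\State With probability $1-p$, \textbf{return} the single cluster $V$.
\State Sample a Poisson process of pairs $(g,t)\in\mathbb R^n\times\mathbb R$ whose intensity is $c$ times the product of standard Gaussian measure and Lebesgue measure.
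\State \textbf{Return} the clustering in which $u$ and $v$ are together exactly when $\one[X_u(g)>t]=\one[X_v(g)>t]$ for every sampled pair.
\end{algorithmic}
\end{algorithm}

Only pairs with $|t|\le\|g\|$ can separate two nodes. Their number is Poisson with mean $2c\,\Ex\|g\|\le2c\sqrt n$. For each of them, $g$ has a uniform direction and a $\chi$-distributed length with $n+1$ degrees of freedom, and $t$ is uniform in $[-\|g\|,\|g\|]$. So the rounding takes expected polynomial time.

\begin{lemma}\label{lem:round}
If $K$ is admissible, Algorithm~\ref{alg:round} splits each $\ee$ with probability at least $\alpha\eta_\ee$, and leaves it intact with probability at least $\alpha(1-\xi_\ee)$.
\end{lemma}
\begin{proof}
A pair $(g,t)$ splits $\ee$ when $\min_{u\in\ee}X_u(g)\le t<\max_{u\in\ee}X_u(g)$. By the symmetry $g\mapsto-g$, the number of such pairs is Poisson with mean $2cW(\ee)$. Hence
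\[ \Pr[\ee\text{ is split}]=p\,\big(1-\exp(-b\sqrt K\,W(\ee)/M_k)\big). \]

\paragraph{Negative weights} Admissibility gives $W(\ee)\ge M_k\sqrt{\eta_\ee/K}$. By concavity of $s\mapsto1-e^{-bs}$, the splitting probability is at least
\[ p\,(1-e^{-b\sqrt{\eta_\ee}})\ge p\,(1-e^{-b})\sqrt{\eta_\ee}\ge\alpha\eta_\ee. \]

\paragraph{Positive weights} Compare $(X_u)_{u\in\ee}$ with independent normals of variance $\xi_\ee/2$. By (G1), $W(\ee)\le M_k\sqrt{\xi_\ee/2}$. So the splitting probability is at most $\psi(\xi_\ee)$, where
\[ \psi(\xi)=p\,\big(1-e^{-b\sqrt{K\xi/2}}\big). \]
This function is concave. By~\eqref{eq:param}, $\psi(2/K)=\alpha$ and $\psi'(2/K)=pe^{-b}bK/4=\alpha$. Bounding $\psi$ by its tangent at $2/K$, and using $\alpha(2-2/K)=1$, we get
\[ 1-\psi(\xi)\ge1-\alpha-\alpha(\xi-2/K)=\alpha(1-\xi).\qedhere \]
\end{proof}

\subsection{Lower Bounds on the Width}
A short argument comes within a factor $2+o(1)$ of the best admissible value.

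\begin{lemma}\label{lem:greedy}
The number $K$ in Theorem~\ref{thm:alg}(b) is admissible for $k$.
\end{lemma}
\begin{proof}
Order $S$ as $u_1,u_2,\dots$, choosing each $u_j$ with $j\ge2$ to maximize $r_j=\min_{i<j}d(u_i,u_j)$. The $r_j$ are nonincreasing, so $d\ge r_j$ on all pairs among the first $j$ points. By (G1), $W=\Ex\max_uX_u\ge M_j\sqrt{r_j/2}$. Joining each $u_j$ to its nearest predecessor gives a spanning tree, and a spanning tree crosses every cut. Therefore $\eta\le\sum_jr_j\le2W^2\sum_{j=2}^kM_j^{-2}$.
\end{proof}

For the exact value we pass to trees. Consider a finite tree with edge lengths $y_f\ge0$. Its leaves are its nodes of degree one. Choose a root and independent standard normals $g_f$, and let $X_u$ be the sum of $\sqrt{y_f}\,g_f$ over the path from the root to~$u$. Then $\Ex(X_u-X_v)^2$ is the distance from $u$ to $v$ in the tree. The \emph{width} of the tree is the expected maximum of $X_u$ over the leaves. The joint law of the differences $X_u-X_v$ does not depend on the root, and hence neither does the width.

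\begin{theorem}\label{thm:tree}
There is a constant $k_0\ge7$ such that, for every $k\ge k_0$, every tree with at most $k$ leaves and total length $k$ has width at least $M_k$.
\end{theorem}

The star with $k$ unit edges attains equality. We prove the theorem in Section~\ref{sec:tree}.

\begin{lemma}\label{lem:uncross}
For $k\ge k_0$, the number $K=k$ is admissible.
\end{lemma}
\begin{proof}
Assume $\eta>0$ and fix $o\in S$. By complementing sets, we may restrict to packings whose sets avoid~$o$. Among these packings of weight $\eta$, choose one that maximizes $\sum_Ay_A|A|^2$. Suppose two sets $A,B$ in its support intersect and neither contains the other. Since $\delta_{A\cap B}+\delta_{A\cup B}\le\delta_A+\delta_B$, we can move a little weight from $A,B$ to $A\cap B,A\cup B$. This increases the sum, a contradiction. So any two sets in the support are nested or disjoint.

Form a tree whose nodes are these sets and $S$. Join each $A\ne S$ to the smallest node strictly containing it, by an edge of length~$y_A$. Place each $u\in S$ at the smallest node containing it. The tree has total length $\eta$, and the distance between the places of $u$ and $v$ is $\sum_Ay_A\delta_A(u,v)\le d(u,v)$.

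A leaf is either a minimal set or $S$ itself, so some element is placed there (at $S$, the element~$o$). Thus there are at most $k$ leaves, and by (G1), $\Ex\max_uX_u$ is at least the width of the tree. Rescaling Theorem~\ref{thm:tree} shows that this width is at least $M_k\sqrt{\eta/k}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}
By Lemmata~\ref{lem:greedy} and~\ref{lem:uncross}, both values of $K$ are admissible. Summing the bounds of Lemma~\ref{lem:round} with weights $w^-_\ee$ and $w^+_\ee$, the expected agreement is at least $\alpha$ times the value of~\eqref{eq:sdp}. The optimum is at least half of the total weight, so the numerical error in solving the program and in sampling can be absorbed into~$\varepsilon$. The estimate $K=(2+o(1))k$ in part (b) follows from $M_j^2\sim2\ln j$.\qed

\section{The Star Minimizes the Width}\label{sec:tree}
The proof of Theorem~\ref{thm:tree} has three steps.
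\begin{enumerate}
\item Take a tree of minimum width. Its first-order optimality conditions, with (G2), force it to consist of many short branches attached to one node.
\item Show, one branch at a time, that the upper tail of its maximum is at least that of the star. The surplus grows with the deviation from the star.
\item Show that the lower tail cannot cancel this surplus.
\end{enumerate}
Throughout, $k$ is sufficiently large.

A minimizing tree exists. Indeed, after suppressing nodes of degree two there are finitely many shapes, and the width is continuous in the lengths. We may assume that all lengths are positive, because contracting the edges of length zero produces a tree in which every leaf contains an old leaf. Fix such a minimizer, and let $W$ be its width. Comparison with the star gives
\[ 0<W\le M_k\le\sqrt{2\ln k}. \]
Two leaves at distance $r$ have expected maximum $\sqrt{r/(2\pi)}$. So all distances in the tree are at most $L^2$, where $L=\sqrt{2\pi}\,W$.

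The maximizing leaf $\hat u$ is almost surely unique, and its law does not depend on the root. Root the tree at a centroid of this law, that is, a node whose removal leaves components that each contain $\hat u$ with probability at most $1/2$. A \emph{branch} is one of these components together with its edge to the root. The variables $X_u$ in different branches are independent.

\subsection{Branches Are Short}
\begin{lemma}\label{lem:short}
Every branch has total length at most $\ln^2k$.
\end{lemma}
\begin{proof}
Let $A_f$ be the set of leaves that edge $f$ separates from the root. Since $\hat u$ is almost surely unique, the width is differentiable in the lengths, and
\[ \frac{\partial W}{\partial y_f}=\frac{\Ex\big[g_f\one[\hat u\in A_f]\big]}{2\sqrt{y_f}},\qquad W=\sum_f\sqrt{y_f}\;\Ex\big[g_f\one[\hat u\in A_f]\big]. \]
By minimality all the partial derivatives are equal. As $\sum_fy_f=k$, it follows that
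\begin{equation}\label{eq:kkt}
\Ex\big[g_f\one[\hat u\in A_f]\big]=\frac Wk\sqrt{y_f}\qquad\text{for every edge }f.
\end{equation}

Fix a branch $B$. Let $f$ be its edge to the root, and let $P=\Pr[\hat u\in B]\le1/2$. Consider
\[ \Delta=\max_{u\in A_f}\ \min_{v\notin A_f}\,(X_u-X_v), \]
where $u,v$ range over leaves. This is an $L$-Lipschitz function of the Gaussians, and $\Pr[\Delta>0]=P$. We can write $\Delta=\Delta'+\sqrt{y_f}\,g_f$ with $\Delta'$ independent of~$g_f$. So $\Delta$ has a continuous density, whose value at $0$ is
\[ \frac{\Ex\,\varphi(\Delta'/\sqrt{y_f})}{\sqrt{y_f}}=\frac{\Ex\big[g_f\one[\Delta>0]\big]}{\sqrt{y_f}}=\frac Wk. \]
Now (G2) gives $P\le\pi W^2/k\le2\pi(\ln k)/k$.

Multiply~\eqref{eq:kkt} by $\sqrt{y_f}$ and sum over all edges $f$ of $B$. If $\ell$ is the length of $B$, this gives $W\ell/k=\Ex\big[X_{\hat u}\one[\hat u\in B]\big]$. Put $s=2L\sqrt{\ln k}$. Each $X_u$ has variance at most $L^2$, so $\Ex(X_u-s)_+\le L\varphi(s/L)\le L/k^2$. Since $X_{\hat u}\le s+\sum_u(X_u-s)_+$, we obtain $W\ell/k\le sP+L/k$. Therefore
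\[ \ell\le\sqrt{2\pi}\,\big(4\pi\ln^{3/2}k+1\big)\le\ln^2k.\qedhere \]
\end{proof}

In particular, the number $N$ of branches satisfies $k/\ln^2k\le N\le k$, and the root is not a leaf.

\subsection{The Upper Tail of a Branch}
Let $r_u=\Ex X_u^2$ be the depth of leaf~$u$. For a set $U$ of leaves in one branch, consider their paths to the root. Let $\ell(U)$ be the length of the union of these paths, and let $\beta(U)$ be the length of the edges lying on at least two of them. The \emph{private length} of $u\in U$ is the length of the edges lying only on its own path. Call $U$ \emph{regular} if every $u\in U$ has private length greater than $1/2$ and depth at most $1.1$. The empty set is regular.

Suppose $U$ is regular, and let $s$ be the covariance of $X_u$ and $X_v$ for distinct $u,v\in U$. Then $s\le\min\{\beta(U),0.6\}$ and $r_u,r_v\ge s+1/2$. So their correlation is at most $s/(s+1/2)\le\min\{2\beta(U),6/11\}$. Since $1.1\cdot(1+6/11)=1.7$, (G3) gives, for every real~$\tau$,
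\begin{equation}\label{eq:compare}
\Pr[X_u\le\tau\text{ for all }u\in U]\le\prod_{u\in U}\Phi(\tau/\sqrt{r_u})+|U|^2\beta(U)\,e^{-\tau^2/1.7}.
\end{equation}

Now fix $\tau\ge\tau_0:=\sqrt{\ln k}$, and define
\[ h(r)=-\ln\Phi(\tau/\sqrt r),\qquad h_0=h(1),\qquad h_1=h'(1). \]
As $\tau\to\infty$, we have $h_0\sim\varphi(\tau)/\tau$ and $h_1\sim\tau\varphi(\tau)/2$. Writing $h=-\ln(1-Q)$ with $Q(r)=1-\Phi(\tau/\sqrt r)$, we also have
\begin{equation}\label{eq:convex}
h''(r)\ge Q''(r)=\frac\tau{4r^{5/2}}\Big(\frac{\tau^2}r-3\Big)\varphi(\tau/\sqrt r)\ge2e^{-\tau^2}\qquad\text{for }r\in[1/2,\,1.1].
\end{equation}
We compare the two quantities
\[ H(U)=-\ln\Pr[X_u\le\tau\text{ for all }u\in U],\qquad\Lambda(U)=h_1\ell(U)-(h_1-h_0)|U|. \]
They are equal when $U$ is a single leaf of depth one.

\begin{lemma}\label{lem:branch}
If $U$ is regular, then
\[ H(U)\ge\Lambda(U)+e^{-\tau^2}\Big(\beta(U)+\sum_{u\in U}(r_u-1)^2\Big). \]
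Otherwise, $H(U)\ge\Lambda(U)+e^{-\tau^2}$.
\end{lemma}
\begin{proof}
We use induction on $|U|$. By Lemma~\ref{lem:short}, $\ell(U)\le\ln^2k\le\tau^4$.

\paragraph{Case 1: $U$ is regular} Here $|U|\le2\ell(U)\le2\tau^4$, so the product in~\eqref{eq:compare} is at least $1-2\tau^4Q(1.1)\ge1/2$. Taking logarithms in~\eqref{eq:compare},
\[ H(U)\ge\sum_{u\in U}h(r_u)-8\tau^8e^{-\tau^2/1.7}\beta(U). \]
The sum $\sum_ur_u$ counts each shared edge at least twice, so it is at least $\ell(U)+\beta(U)$. By~\eqref{eq:convex} and Taylor's theorem,
\[ \sum_uh(r_u)\ge\sum_u\big(h_0+h_1(r_u-1)+e^{-\tau^2}(r_u-1)^2\big)\ge\Lambda(U)+h_1\beta(U)+e^{-\tau^2}\sum_u(r_u-1)^2. \]
The claim follows because $h_1-8\tau^8e^{-\tau^2/1.7}\ge e^{-\tau^2}$ for large~$\tau$.

\paragraph{Case 2: some leaf has depth greater than $1.1$} That leaf alone gives $H(U)\ge Q(1.1)=e^{-\tau^2/2.2+o(\tau^2)}$. On the other hand, $\Lambda(U)\le h_1\tau^4=e^{-\tau^2/2+o(\tau^2)}$. The difference exceeds $e^{-\tau^2}$.

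\paragraph{Case 3: some leaf $u$ has private length at most $1/2$} By induction,
\[ H(U)\ge H(U\setminus\{u\})\ge\Lambda(U\setminus\{u\})\ge\Lambda(U)+h_1/2-h_0\ge\Lambda(U)+e^{-\tau^2}.\qedhere \]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tree}}
Let $U_1,\dots,U_N$ be the leaf sets of the branches, and let $\beta=\sum_i\beta(U_i)$. If the tree has exactly $k$ leaves and every $U_i$ is regular, define its deviation from the star to be
\[ D=\min\Big\{1,\ \beta+\sum_u(r_u-1)^2\Big\}. \]
Otherwise set $D=1$. Let $F(\tau)=\Pr[X_{\hat u}\le\tau]$. Then
\begin{equation}\label{eq:integral}
W-M_k=\int_{-\infty}^\infty\big(\Phi(\tau)^k-F(\tau)\big)\,d\tau.
\end{equation}
We show that the range $\tau\ge\tau_0$ contributes at least $D/k^3$, and the range $\tau<\tau_0$ at least $-D/k^3$.

\paragraph{The upper tail} Let $\tau\ge\tau_0$, and let $j\le k$ be the number of leaves. Independence of the branches gives $-\ln F(\tau)=\sum_iH(U_i)$. Since the total length is $k$,
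\[ \sum_i\Lambda(U_i)=kh_0+(k-j)(h_1-h_0)\ge kh_0+(k-j)e^{-\tau^2}. \]
Summing Lemma~\ref{lem:branch} over the branches therefore yields
\begin{equation}\label{eq:upper}
F(\tau)\le\Phi(\tau)^k\exp\big(-De^{-\tau^2}\big)\qquad\text{for all }\tau\ge\tau_0.
\end{equation}
So the integrand in~\eqref{eq:integral} is nonnegative on this range. Put $\tau_1=\sqrt{2\ln k}$. On $[\tau_1,\tau_1+1]$ we have $\Phi(\tau)^k\ge1/2$ and $e^{-\tau^2}=k^{-2-o(1)}$. That interval alone contributes at least $D/k^3$.

\paragraph{The lower tail when $D\ge1/100$} By~\eqref{eq:upper}, $F(\tau_0)\le\Phi(\tau_0)^k\le\exp(-k^{1/2-o(1)})$. For any fixed leaf $u$, Cauchy--Schwarz gives
\[ \int_{-\infty}^{\tau_0}F(\tau)\,d\tau=\Ex(\tau_0-X_{\hat u})_+\le\sqrt{F(\tau_0)\,\Ex(\tau_0-X_u)^2}\le\sqrt{F(\tau_0)(\tau_0^2+L^2)}\le D/k^3. \]

\paragraph{The lower tail when $D<1/100$} Now there are $k$ leaves, every $U_i$ is regular, and every $r_u$ lies in $[0.9,1.1]$. Define
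\[ \Psi(\tau)=\max_{0.9\le r\le1.1}\Phi(\tau/\sqrt r),\qquad G(\tau)=\prod_u\Phi(\tau/\sqrt{r_u}). \]
Both $F$ and $G$ are products of $N$ factors, one for each branch, and each factor is at most~$\Psi$. Replacing the factors one at a time and using~\eqref{eq:compare},
\[ F-G\le k^2\beta\,\Psi^{N-1}. \]

Next regard $G$ as a function of $(r_u)\in[0.9,1.1]^k$, and expand it around the all-ones point, where it equals $\Phi^k$. The first two derivatives of $r\mapsto\Phi(\tau/\sqrt r)$ are bounded on $[0.9,1.1]$, uniformly in~$\tau$. So all first and second partial derivatives of $G$ are $O(\Psi^{k-2})$. The first partial derivatives at the all-ones point are equal to one another, and
\[ 0\le\sum_u(r_u-1)=\sum_fy_f(|A_f|-1)\le k\beta. \]
Thus the linear term is $O(k\beta\,\Psi^{k-2})$. The remainder is $O(\Psi^{k-2})$ times $(\sum_u|r_u-1|)^2\le k\sum_u(r_u-1)^2$. Altogether,
\[ F-\Phi^k\le O(k^2D)\,\Psi^{N-2}. \]

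Finally, $\Psi$ is increasing, $\Psi(\tau_0)=1-k^{-5/9-o(1)}$, and $\int_{-\infty}^{\tau_0}\Psi\le\tau_0+1$. Since $N\ge k/\ln^2k$,
\[ \int_{-\infty}^{\tau_0}(F-\Phi^k)\le O(k^2D)\,(\tau_0+1)\,\Psi(\tau_0)^{N-3}\le D\exp(-k^{4/9-o(1)})\le D/k^3. \]

In both cases~\eqref{eq:integral} gives $W\ge M_k$.\qed

\section{Matching Hardness}
A unique game is a bipartite graph with a permutation $\pi_{uv}$ of $[R]$ on each edge $(u,v)$, where $u$ is the left endpoint. A labeling $\lambda$ of the vertices by $[R]$ satisfies the edge if $\pi_{uv}(\lambda(v))=\lambda(u)$. The value of the game is the largest fraction of edges that one labeling satisfies. The Unique Games Conjecture~\cite{khot} states that for every $\delta>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\delta$ from value at most~$\delta$. We may assume $R\ge1/\delta$, since every game has value at least $1/R$.

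\begin{theorem}\label{thm:hard}
Assume the Unique Games Conjecture, and fix $k\ge3$ and $\varepsilon>0$. For $k$-uniform instances of total weight at most~$1$, it is NP-hard to distinguish optimal agreement at least $1-1/k-\varepsilon$ from optimal agreement at most $1/2+\varepsilon$. Hence it is NP-hard to approximate $k$-\textsc{MaxAgree} within any constant ratio greater than $k/(2k-2)$.
\end{theorem}

\subsection{Two Distributions with the Same Pair Marginals}
Let $\Omega$ be a finite alphabet with at least two symbols. We define two distributions on $\Omega^k$. Both start from $k$ copies of one uniform symbol.
\begin{itemize}
\item In $\mu^+$, with probability $2/k$, all positions are resampled independently and uniformly.
\item In $\mu^-$, one uniformly chosen position is resampled uniformly.
\end{itemize}
Under either one, two given positions are independent and uniform with probability $2/k$, and are otherwise copies of one uniform symbol. So the pair marginals coincide.

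Give $\Omega^R$ the uniform measure. For a function $f$ on $\Omega^R$, let $E_if$ be its average over coordinate~$i$, and let $D_if=f-E_if$. Let $T_\rho$ be the noise operator that independently keeps each coordinate with probability $\rho$ and resamples it otherwise. Fix $\gamma\in(0,1)$, set $\rho=\sqrt{1-\gamma}$, and define $\Inf_i(f)=\|T_\rho D_if\|_2^2$.

We use two standard facts~\cite[Chapters~8 and~10]{odonnell}. First, $\sum_i\Inf_i(f)\le1/\gamma$ when $f$ takes values in $[0,1]$. Second, by hypercontractivity there is $\theta\in(0,1]$, depending only on $|\Omega|$ and $\gamma$, such that $\|T_\rho f\|_{2+\theta}\le\|f\|_2$ for all~$f$.

We write $(s^1,\dots,s^k)\sim\mu^\pm$ for strings in $\Omega^R$ whose columns $(s^1_i,\dots,s^k_i)$ are independent samples of $\mu^\pm$.

\begin{lemma}\label{lem:invariance}
Let $f:\Omega^R\to[0,1]$ satisfy $\Inf_i(f)\le\kappa$ for all $i$, and let $\tilde f=T_{1-\gamma}f$. Then
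\[ \Big|\Ex_{\mu^+}\prod_{j=1}^k\tilde f(s^j)-\Ex_{\mu^-}\prod_{j=1}^k\tilde f(s^j)\Big|\le2^{k+1}\kappa^{\theta/2}/\gamma. \]
\end{lemma}
\begin{proof}
Change the columns from $\mu^+$ to $\mu^-$ one at a time. Each string stays uniform throughout. When changing column $i$, substitute $\tilde f=E_i\tilde f+D_i\tilde f$ and expand the product into $2^k$ terms. Given the other columns, a term with at most two factors $D_i\tilde f$ depends on at most two entries of column~$i$, so its expectation does not change.

All factors are at most $1$ in absolute value. By H\"older's inequality, the expectation of each remaining term, before or after the change, has absolute value at most
\[ \|D_i\tilde f\|_3^3\le\|T_\rho T_\rho D_if\|_{2+\theta}^{2+\theta}\le\Inf_i(f)^{1+\theta/2}\le\kappa^{\theta/2}\,\Inf_i(f). \]
Summing over the terms and over $i$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}
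It suffices to prove the bounds with $4\varepsilon$ in place of $\varepsilon$, where $\varepsilon=1/q$ for an integer $q\ge2$. Let $\Omega=[q]$ and $\gamma=\varepsilon/k$. Choose $\kappa$ so that the bound in Lemma~\ref{lem:invariance} is at most $\varepsilon/q$. Then take a unique game with $\delta$ sufficiently small in terms of these constants.

\paragraph{Constructing the instance} The nodes are the pairs $(v,s)$, where $v$ is a right vertex of the game and $s\in\Omega^R$. Write $(s\circ\pi)_i=s_{\pi(i)}$. The weight of a signed hyperedge is its probability in the following experiment.
\begin{enumerate}
\item Let $u$ be the left endpoint of a random edge, and let $v_1,\dots,v_k$ be independent random neighbors of~$u$.
\item Choose a uniform sign $\pm$ and draw $(s^1,\dots,s^k)\sim\mu^\pm$.
\item Resample each symbol of each string independently with probability~$\gamma$.
\item Output the nodes $(v_j,s^j\circ\pi_{uv_j})$ for $j=1,\dots,k$, with the chosen sign.
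\end{enumerate}
By step 3, two output nodes coincide with probability at most $k^2(1-\gamma/2)^R\le\varepsilon$. We keep these outcomes in the analysis and delete them at the end. This makes the instance $k$-uniform and lowers each agreement by at most~$\varepsilon$.

\paragraph{Completeness} Given a labeling $\lambda$ of value at least $1-\delta$, put $(v,s)$ in cluster $s_{\lambda(v)}$. Except with probability $k\delta+k\gamma\le2\varepsilon$, all $k$ edges are satisfied and step 3 leaves column $\lambda(u)$ alone. The clusters of the $k$ nodes are then the entries of that column. A sample of $\mu^+$ is constant with probability at least $1-2/k$, and a sample of $\mu^-$ is nonconstant with probability $1-1/q$. So the agreement is at least $1-1/k-3\varepsilon$.

\paragraph{Soundness} Suppose the game has value at most $\delta$, and take any clustering. Give each cluster one of $q$ colors at random, and merge clusters of the same color. Intact hyperedges stay intact, and a split hyperedge stays split with probability at least $1-1/q$. So at a loss of $\varepsilon$ we may assume there are at most $q$ clusters.

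For a cluster $a$, let $f_{v,a}(s)$ indicate that $(v,s)$ belongs to~$a$. For a left vertex $u$, let $f_{u,a}(s)=\Ex_vf_{v,a}(s\circ\pi_{uv})$, averaging over its neighbors. Given $u$ and the sign, the hyperedge is intact with probability
\[ P^\pm_u=\sum_a\Ex_{\mu^\pm}\prod_{j=1}^k(T_{1-\gamma}f_{u,a})(s^j). \]
The agreement equals $\frac12+\frac12\Ex_u(P^+_u-P^-_u)$. Call $u$ \emph{influential} if $\Inf_i(f_{u,a})>\kappa$ for some $i$ and~$a$. For every other $u$, Lemma~\ref{lem:invariance} gives $P_u^+-P_u^-\le\varepsilon$.

Suppose $u$ is influential with probability more than~$\varepsilon$. Label each influential $u$ by a witnessing coordinate~$i$. Influences are convex in the function and at most~$1$, so at least a $\kappa/2$ fraction of the neighbors $v$ of $u$ satisfy $\Inf_{\pi_{uv}^{-1}(i)}(f_{v,a})\ge\kappa/2$. Each $v$ has at most $2q/(\gamma\kappa)$ coordinates with influence at least $\kappa/2$ on some $f_{v,a}$. Label $v$ by a random one of them, or arbitrarily if there are none. In expectation this satisfies at least an $\varepsilon\gamma\kappa^2/(4q)>\delta$ fraction of the edges, a contradiction.

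The merged clustering therefore has agreement at most $1/2+\varepsilon$, and the original one at most $1/2+2\varepsilon$.\qed

\paragraph{Extension to two clusters} For $k\ge5$, take $\Omega=\{0,1\}$. Let $\mu^+$ resample all positions with probability $4/k$, and let $\mu^-$ flip one random position. Each position is uniform and each pair differs with probability $2/k$ under both distributions, so the soundness proof, still with $q$ colors, is unchanged. In the completeness case, two clusters achieve agreement $1-2/k-O(\varepsilon)$. So under the same conjecture, the two-cluster problem is NP-hard to approximate within any constant ratio greater than $k/(2k-4)$.

\section{Discussion}
Theorems~\ref{thm:alg} and~\ref{thm:hard} show that the trivial ratio $1/2$ can be beaten for every~$k$. Under the Unique Games Conjecture, the largest possible gain is $\Theta(1/k)$, and it is exactly $1/(2k-2)$ once $k\ge k_0$.

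The value of $k_0$ that our proof yields is very large, and we have not tried to reduce it. Some restriction on $k$ is necessary in Theorem~\ref{thm:tree}: for $k=3$, a single edge of length $3$ has width $\sqrt{3/(2\pi)}<M_3$. The exact threshold for small hyperedges therefore remains open. For triples, our bounds place it between $7/12$ and $3/4$. Two further questions are whether our hardness result can be based on $\mathrm P\ne\mathrm{NP}$ alone, and what the threshold is when only two clusters are allowed.

\end{document}
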